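# The Hard Cases of Counting Models by Search and Compilation: Random $k$-CNF Formulas with Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Birnbaum and Lozinskii observed that their Davis-Putnam model counter, CDP, is slowest on random formulas far below the satisfiability threshold. We prove this for every sufficiently large fixed clause length $k$, and locate the peak. Consider a random $k$-CNF formula with $n$ variables and $c2^kn/k$ clauses, so that the threshold is near $c=k\ln 2$. The following hold with high probability as $n\to\infty$. The size of the smallest decision tree peaks at $c=\Theta(1)$, where it is $2^{n-\Theta(n/k)}$. No splitting rule moves the peak of CDP beyond $c=O(1)$. At $c=1$, both the smallest OBDD and the smallest DNNF circuit have size $2^{n-\Theta(n\log\log k/k)}$, and these sizes peak within a factor $(\log k)^{O(1)}$ of that density. The DNNF lower bound is unconditional, and covers search with component decomposition, caching and clause learning.

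## 1. Introduction

Let $F$ be a CNF formula with $n$ variables and $m$ clauses of $k$ literals each, and let $\mu(F)$ be the number of its models. Most exact counters find $\mu(F)$ by splitting on variables, or by compiling $F$ into a circuit from which the count can be read. Anyone who uses or tests such a counter needs to know which formulas are hard for it. For deciding satisfiability, experiments place the hard random cases at the threshold value of the density $m/n$. This value is about 4.3 for $k=3$ (Mitchell et al., 1992), and $2^k\ln2-O(k)$ in general (Achlioptas & Peres, 2004).

Birnbaum and Lozinskii (1999) found that counting behaves differently. On random 3-CNF formulas their algorithm CDP was slowest at density 1.2. Bayardo and Pehoushek (2000) added component decomposition and found a peak near 1.5. Gao et al. (2011) found a peak near 1.8 for compilation, and noticed that the ratio of the peak to the threshold decreases with $k$. Gupta et al. (2020) and Escamocher and O'Sullivan (2022) report further experiments.

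Less has been proved. Monasson (2005) obtained the growth rate of the expected size of the search tree for particular splitting rules. De Colnet et al. (2026) showed that random 2-CNF formulas have polynomial OBDDs at densities below 1/2 or above 1, and need exponential ones in between. Neither result locates the peak of the best possible counter.

For worst-case formulas, Bova et al. (2014) and Amarilli et al. (2020) proved DNNF lower bounds of the form $2^{\Omega(n)}$. The standard method counts balanced rectangles (Bova et al., 2016). It cannot approach $2^n$, since about $2^{n/2}$ such rectangles cover any function. In the other direction, the switching lemma gives every $k$-CNF formula a decision tree of size $2^{n-\Omega(n/k)}$ (see Impagliazzo et al., 2012).

We determine, for large $k$, how much search and compilation can save over the trivial bound $2^n$. Write $m/n=c2^k/k$ and $\ell=\max\{0,\ln(1/c)\}$. For $1\le m/n\le 2^{k-1}$ the smallest sizes are, with high probability and with absolute implied constants, as follows.

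| Representation | Smallest size |
|---|---|
| decision tree | $2^{\,n-\Theta(c+\ell)\,n/k}$ |
| OBDD, DNNF, and every language between them | $2^{\,n-\Theta(c+\ell+\ln\ln k)\,n/k}$ |

So the hard cases lie below the threshold by a factor of order $k$ for trees, and by a factor $k^{1+o(1)}$ for circuits. As far as we know, a DNNF lower bound of $2^{(1-\varepsilon_k)n}$ with $\varepsilon_k\to0$ is new even for worst-case $k$-CNF formulas.

Section 2 gives the definitions. Section 3 treats CDP and decision trees, and Section 4 treats caching and compilation. Section 5 locates the peaks. The longer proofs are collected in Appendix A.

## 2. Counting Models of Random Formulas

Throughout, $k$ exceeds an absolute constant, $c>0$, and $m=\lfloor c2^kn/k\rfloor$. We put $\bar c=\max\{1,c\}$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$ with $k$ and $c$ fixed. Entropies use natural logarithms. The *saving* of a size $S$ is defined by
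$$S=2^{\,n-\mathrm{sav}(S)\,n/k}.$$
A factor polynomial in $n$ changes the saving by $o(1)$.

### 2.1 Search and Compilation

CDP is recursive. If the current formula has an empty clause, it returns 0. If the formula has no clauses, it returns $2^N$, where $N$ is the number of unassigned variables. If there is a unit clause, it satisfies that clause and continues. Otherwise it splits on a variable occurring in the current formula, and adds the two counts.

A *run* is the recursion tree obtained from any choice of splitting variables. The choices may depend on all of $F$. The size of a run is its number of calls. The *fixed-order* rule splits on the occurring variable of least index.

A *DNNF* is a circuit of binary $\wedge$ and $\vee$ gates over literals and constants, in which the two inputs of each $\wedge$ gate mention disjoint sets of variables (Darwiche & Marquis, 2002). Decision trees and ordered binary decision diagrams (OBDDs) are special cases, up to a constant factor in size. So is the trace of a search with component decomposition, caching and clause learning (Huang & Darwiche, 2007).

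Let $\mathrm{tree}(F)$, $\mathrm{obdd}(F)$ and $\mathrm{dnnf}(F)$ be the least numbers of nodes in the three representations of $F$. Attaching a 0-leaf to each unit step turns a run of CDP into a decision tree at most twice as large.

### 2.2 The Number of Models

The clauses of $F$ are independent. Each has $k$ distinct random variables with random signs.

In probability estimates we draw all $km$ literals independently instead. The event that no clause then repeats a variable has probability bounded away from 0, and conditioning on it gives $F$. Hence what holds w.h.p. for independent literals holds w.h.p. for $F$.

**Lemma 1** *W.h.p. the following hold.*

*(a) The savings of $\mathrm{tree}(F)$ and $\mathrm{obdd}(F)$ are at least $\min\{c,k/2\}$.*

*(b) If $c\le k/2$, then $\mu(F)\ge 2^ne^{-(c+1)n/k}$.*

*(c) Every set of at most $2^ne^{-3\bar cn/k}$ assignments contains at most half of the models.*

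**Proof.** We have $\mathbb E\mu(F)=2^n(1-2^{-k})^m$. Both sizes in (a) are $O(n\mu(F)+1)$, so (a) follows from Markov's inequality. Achlioptas and Coja-Oghlan (2008) proved that $\mu(F)\ge e^{-k2^{3-k}n}\,\mathbb E\mu(F)$ w.h.p., for large $k$ and a range of densities that includes $m/n\le2^{k-1}$. This gives (b), and (c) for $c\le k/2$. For larger $c$ the set in (c) is empty. ∎

## 3. Running Time of CDP

A clause *survives* a partial assignment $\rho$ if $\rho$ makes none of its literals true. Let $\mathcal S(\rho)$ be the set of surviving clauses of $F$. If $\rho$ leaves $N$ variables unassigned, a random clause survives with probability $\pi_+$ and is falsified with probability $\pi_-$, where
$$\pi_\pm=2^{-k}(1\pm N/n)^k. \tag{1}$$

A rough estimate shows what to expect. With $xn/k$ variables left, about $ce^{x}n/k$ clauses survive and about $ce^{-x}n/k$ are falsified. For small $c$, a branch runs out of clauses near $x=\ln(1/c)$. For large $c$, contradictions thin the tree from about $x=\ln c$. The tree should therefore be largest when $c$ is of order 1.

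### 3.1 A Lower Bound for Every Splitting Rule

The estimate ignores the fact that a splitting rule sees $F$ and decides which variables to leave for last. The next lemma limits what it gains.

**Lemma 2** *Fix an integer $r\ge16$ and a number $x$ with $8\le x<k$. Let $N=\lceil xn/k\rceil$. Among partial assignments with $N$ unassigned variables, let the* targets *be either those that satisfy every clause, in which case put $\pi=\pi_+$, or those that falsify no clause, in which case put $\pi=\pi_-$. Suppose $m\pi\ge5rN$. Then w.h.p. every adaptive strategy that queries $n-N$ variables of a uniformly random assignment reaches a target with probability at most $e^{-rN/9}$.*

**Theorem 1** *For every $c>0$, w.h.p. $\mathrm{tree}(F)\ge\mu(F)\,2^{-(13+3\ell)n/k}$.*

Thus for $c\ge1$ no splitting rule improves on listing the models by more than a factor $2^{13n/k}$. This is so even if unsatisfiable branches are recognized at no cost.

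### 3.2 The Easier Densities

**Lemma 3** *A run of CDP on $s$ clauses over $N$ variables has at most $2^s(3/2)^N$ leaves.*

**Proof.** Every inner call has a branch that deletes a clause. Label that branch 1, and the other branch, if there is one, 0. Padding with zeros maps the leaves injectively to strings of length $N$ with at most $s$ ones. There are at most $\sum_j\binom Nj2^{s-j}=2^s(3/2)^N$ such strings. ∎

**Theorem 2** *W.h.p. the following hold.*

*(a) The fixed-order run has saving at least $0.4\min\{\ell,k\}-2$.*

*(b) If $8\le K\le k/3$ and $c\ge100K4^K$, every run has saving at least $K-1$.*

*(c) If $c\le k^{-5}$, every run has saving at least $(\ln k)/20$.*

## 4. Refining CDP by Caching and Compilation

### 4.1 What Caching Gains

Suppose we assign the variables in a fixed order, and merge calls of equal depth that have the same surviving clauses. This builds an OBDD. At $c=1$ its saving grows with $k$, while that of every tree stays bounded.

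**Theorem 3** *For every $c>0$, w.h.p. $\mathrm{sav}(\mathrm{obdd}(F))\ge\min\{k/2,\ \ln\ln k-\ln c\}-4$.*

### 4.2 A Lower Bound for Every DNNF

Component decomposition, adaptive orders and nondeterminism together improve the saving of the smallest OBDD by at most a constant factor. This follows from the main theorem.

**Theorem 4** *For every $c>0$, w.h.p. $\mathrm{dnnf}(F)\ge\mu(F)\,2^{-5000(\ln\ln k+\ell)n/k}$.*

The proof has three steps. Models that use the same gate can exchange their values on the variables below that gate and remain models. An entropy inequality shows that a family of typical models with this property cannot be varied both on those variables and off them. A walk down the circuit then charges each typical model to a gate that is charged by few others.

## 5. The Hard Cases

**Corollary 1** *If $k2^{-k}\le c\le k/2$, then w.h.p. $\mathrm{tree}(F)$ has saving $\Theta(c+\ell)$, and both $\mathrm{obdd}(F)$ and $\mathrm{dnnf}(F)$ have saving $\Theta(c+\ell+\ln\ln k)$.*

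**Proof.** Note that $c+\ell\ge1$. Lemma 1(b) and Theorems 1 and 4 bound the savings from above. To bound the saving of trees from below, use Theorem 2(a) if $\ell\ge10$, and Lemma 1(a) otherwise. For OBDDs, and hence for DNNFs, use Lemma 1(a) if $c\ge\ln\ln k$, and Theorem 3 otherwise. ∎

Say that a cost *peaks in* an interval $I$ if, for some $s$, its saving is w.h.p. at most $s$ at $c=1$, and w.h.p. at least $s+1$ at each fixed $c\notin I$. Every density outside the interval is then exponentially easier than density $2^k/k$.

**Corollary 2** *There is an absolute constant $B$ such that the following hold for all large $k$.*

*(a) Both $\mathrm{tree}(F)$ and the size of the fixed-order run of CDP peak in $[1/B,\,B]$.*

*(b) For every splitting rule, the size of the run of CDP peaks in $[k^{-5},\,B]$.*

*(c) Every cost that lies, up to polynomial factors, between $\mathrm{dnnf}(F)$ and $\max\{\mathrm{tree}(F),\mathrm{obdd}(F)\}$ peaks in $[(\ln k)^{-B},\,B\ln\ln k]$.*

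**Proof.** At $c=1$, Lemma 1(b) and Theorem 1 give every tree and every run a saving below 16. Theorem 2 with $K=19$ now gives (a) and (b). By Lemma 1(b) and Theorem 4, the cost in (c) has saving at most $5001\ln\ln k$ at $c=1$. Outside the stated interval, apply Lemma 1(a) and Theorems 2(a) and 3. ∎

Part (b) includes the maximum-occurrence rule used in the experiments of Birnbaum and Lozinskii (1999). In all three parts the ratio of the peak to the threshold tends to 0 as $k$ grows, in agreement with the trend seen by Gao et al. (2011).

## 6. Concluding Remarks

Near density $2^k/k$, random formulas are almost as hard to compile as any $k$-CNF formula. Their saving exceeds the worst-case guarantee by a constant factor for trees, and by a factor $O(\ln\ln k)$ for DNNFs.

The results need large $k$, and do not yield the value 1.2 for $k=3$. We do not know whether the left endpoint in Corollary 2(b) can be made constant. Nor do we know where in the interval of Corollary 2(c) the peak for caching lies.

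The lower bounds apply only to algorithms whose traces are DNNFs. A recent preprint (arXiv:2612.34699) reports that models of $k$-CNF formulas can be counted in time $2^{o(n)}$. By Theorem 4, no compiler into DNNF can do the same, even on random inputs.

## Appendix A. Proofs

### A.1 Decision Trees and CDP

**Proof of Lemma 2.** Put $t=2r$ and $N_i=r^iN$. Let $d$ be the largest index with $N_d\le n$. It is bounded independently of $n$. A partial assignment has *level* $i$ if it leaves $N_i$ variables unassigned. Two partial assignments *conflict* on a variable if they give it opposite values.

Mark the targets. For $i\ge1$, mark an assignment of level $i$ if it has $t$ marked extensions of level $i-1$, any two of which conflict on at least $N_i/8$ variables.

First we show that w.h.p. nothing is marked at level $d$. A mark there is certified by a $t$-ary tree of partial assignments whose $t^d$ leaves are targets. A node of level $i$ can be chosen in at most $3^{rN_i}$ ways given its parent. This also holds for the root, since $n<rN_d$. So the number of possible trees is at most
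$$\prod_{i=0}^d3^{\,rN_it^{d-i}}\le 9^{\,rNt^d}.$$

Fix one such tree. A random clause prevents a given leaf from being a target with probability $\pi$. If two leaves conflict on $\delta n$ variables, it does so for both with probability at most
$$2^{-k}(1\pm N/n-\delta)^k\le\pi e^{-k\delta/2}.$$
Two leaves whose paths part at level $i$ conflict on at least $N_i/8$ variables. For a given leaf, these joint probabilities therefore sum to at most
$$\pi\sum_{i\ge1}(2r)^ie^{-r^ix/16}\le\pi .$$
By Bonferroni's inequality, a random clause spoils some leaf with probability at least $t^d\pi/2$. The expected number of certifying trees is at most $\exp\big(t^d(rN\ln9-m\pi/2)\big)=o(1)$.

Next let $\rho$ be unmarked, of level $i\ge1$. Consider the total assignments that extend some marked extension of $\rho$ of level $i-1$. We claim that they form a fraction at most $te^{-N_i/8}$ of the total extensions of $\rho$.

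A Hamming ball of radius $N_i/4$ holds a fraction at most $e^{-N_i/8}$. If the claim failed, we could choose $t$ of these assignments at pairwise distance above $N_i/4$. The corresponding marked extensions would conflict pairwise on at least $N_i/4-2N_{i-1}\ge N_i/8$ variables. Then $\rho$ would be marked.

A strategy that reaches a target passes, for some $i$, from an unmarked assignment of level $i$ to a marked one of level $i-1$. Given the answers so far, the unqueried values are uniform. So the probability of reaching a target is at most $\sum_{i=1}^dte^{-N_i/8}\le e^{-rN/9}$ for large $n$. ∎

**Proof of Theorem 1.** Let $x=12+3\ell$. If $x\ge k$ the claim is trivial. Otherwise take $r=\lceil16\bar c\rceil\le17\bar c$ and $N=\lceil xn/k\rceil$. By (1), $m\pi_+\ge(1-o(1))c2^xn/k$. Since $c2^x\ge90\bar cx$, Lemma 2 applies with $\pi=\pi_+$.

Take a decision tree for $F$. Cut it at depth $n-N$, and pad shorter paths with further queries. The path to a 1-leaf satisfies every clause. So at most $2^ne^{-rN/9}\le2^ne^{-3\bar cn/k}$ models reach leaves of depth at most $n-N$ in the original tree.

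By Lemma 1(c), at least half of the models reach deeper leaves. Each such leaf holds at most $2^N$ of them. ∎

**Proof of Theorem 2.** A run has at most $n+1$ times as many calls as leaves.

(a) We may assume $c<1$. Let $x=\min\{\ell,k\}$ and $N=\lfloor xn/k\rfloor$, so that $m\pi_+\le ce^xn/k\le n/k$.

Stop each path at its first split on one of the last $N$ variables, or at its leaf if there is no such split. To each stopping call attach an assignment $\rho$ of the first $n-N$ variables that agrees with it. Two stopping calls part at a split on one of these variables, so they receive different assignments.

At a stopping split the current formula contains none of the first $n-N$ variables. Its clauses therefore come from $\mathcal S(\rho)$. By Lemma 3 the run has at most $(3/2)^N\sum_\rho2^{|\mathcal S(\rho)|}$ leaves. The expectation of this bound is at most $2^n(3/4)^Ne^{n/k}$, and Markov's inequality gives (a).

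(b) Take $x=K$ and $r=16$ in Lemma 2. It applies with $\pi=\pi_-$, because $m\pi_-\ge(1-o(1))c4^{-K}n/k\ge80N$.

The decision tree of a run has at most $2^{n-N+1}$ nodes of depth at most $n-N$. Its inner nodes of depth $n-N$ are targets. So it has at most $2^{n-N}e^{-16N/9}2^{N+1}\le2^{n-N+1}$ deeper nodes.

(c) Let $N=\lfloor n\ln k/(2k)\rfloor$. Then $m\pi_+\le k^{-4.5}N$ and $\binom nN\le k^N$. Consider the partial assignments with $N$ unassigned variables and more than $N/4$ surviving clauses. Their expected number is at most
$$k^N2^{n-N}(4ek^{-4.5})^{N/4}\le2^{n-2N}.$$
So w.h.p., in every run, at most $n2^{n-N}$ leaves lie below such assignments. By Lemma 3, each other call of depth $n-N$ has at most $2^{N/4}(3/2)^N\le2^{0.84N}$ leaves below it. The total number of leaves is $O(2^{n-0.16N})$. ∎

### A.2 Caching

**Proof of Theorem 3.** Let $x=\min\{k/2,\ln\ln k-\ln c\}-3$. We may assume $x>0$. Let $N=\lfloor xn/k\rfloor$, so that $m\pi_+\le0.05\,n\ln k/k$. Below, $\rho$ ranges over the assignments of the first $n-N$ variables.

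Each level of the OBDD down to depth $n-N$ has at most $2^{n-N}$ nodes. A node on a later level is determined by its set of surviving clauses. That set belongs to the family $\mathcal A$ of all subsets of the sets $\mathcal S(\rho)$. It suffices to show that $\mathbb E|\mathcal A|\le2^{n-N}$.

Let $u(\mathcal S)$ count those of the first $n-N$ variables that occur in no clause of $\mathcal S$. A set $\mathcal S\in\mathcal A$ is contained in $\mathcal S(\rho)$ for exactly $2^{u(\mathcal S)}$ assignments $\rho$. Hence
$$|\mathcal A|=\sum_\rho\sum_{\mathcal S\subseteq\mathcal S(\rho)}2^{-u(\mathcal S)}\le\sum_\rho2^{|\mathcal S(\rho)|-u(\mathcal S(\rho))}.$$

Fix $\rho$, write $s=|\mathcal S(\rho)|$ and $u=u(\mathcal S(\rho))$, and put $J=n\ln k/(4k)$. The event $s>J$ contributes at most $2^{-J}\mathbb E4^s\le2^{-J}e^{3m\pi_+}=o(1)$ to $\mathbb E2^{s-u}$.

Now suppose $s\le J$. Condition on which clauses survive, and on which of their positions hold assigned variables. These positions are at most $n\ln k/4$ independent uniform choices among $n-N\ge n/2$ variables. So the conditional mean of $u$ is at least $(1-o(1))n/(2\sqrt k)$.

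Indicators of empty bins are negatively associated (Dubhashi & Ranjan, 1998). The conditional mean of $2^{-u}$ is therefore at most $e^{-n/(5\sqrt k)}$. This case contributes at most $2^Je^{-n/(5\sqrt k)}=o(1)$. ∎

### A.3 An Entropy Inequality

Call a distribution $\nu$ on $\{0,1\}^n$ *$\eta$-decoupled* if $\sum_{i,j}|\mathrm{Cov}_\nu(\sigma_i,\sigma_j)|\le\eta n^2$. The following is a form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

**Lemma 4** *For each $\eta>0$ there is $\delta>0$ such that every nonempty $S\subseteq\{0,1\}^n$ has a subset of size at least $\delta|S|$ whose uniform distribution is $\eta$-decoupled.*

**Proof.** Conditioning on $\sigma_j$ lowers the expected variance of $\sigma_i$ by at least $4\,\mathrm{Cov}(\sigma_i,\sigma_j)^2$. So a set that is not decoupled can be split on one variable so that the average variance of a coordinate drops by at least $4\eta^2$.

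Start with the single cell $S$. While the cells that are not decoupled hold more than half of $S$, split all of them. The average conditional variance starts at no more than $1/4$, and drops by at least $2\eta^2$ per round. After at most $1/(8\eta^2)$ rounds, take the largest decoupled cell. ∎

For a distribution $P$ on $\{0,1\}^k$, let $I(P)$ be its Kullback-Leibler divergence from the product of its marginals. Equivalently, $I(P)$ is the sum of the marginal entropies minus the entropy of $P$. So $I$ is continuous, and it is at most the divergence of $P$ from any product distribution. Write $\nu_C$ for the marginal of $\nu$ on the variables of a clause $C$.

The next lemma says that the Bethe entropy of a decoupled distribution is almost nonnegative. Related first-moment and replica arguments appear in Backhausz and Szegedy (2018) and Austin (2016).

**Lemma 5** *There is $\eta=\eta(k,c)>0$ such that w.h.p. the following holds. If $\nu$ is any $\eta$-decoupled distribution and $p$ is the product of its marginals, then*
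$$\sum_{C\in F}I(\nu_C)\le H(p)+n/k .$$

**Proof.** Let $t$ be a large constant. A *labelling* gives each variable a column in $\{0,1\}^t$. Let $\lambda$ be the empirical distribution of its $n$ columns. The columns of a clause $C$ form a $t\times k$ matrix. Let $I_C$ be the value of $I$ at the empirical distribution of the rows of this matrix.

Call $\lambda$ *tame* if $\mathbb Ee^{tI_C}\le(t+2)^{2^k}$ when the $k$ columns are drawn independently from $\lambda$. For a fixed labelling with tame $\lambda$, Markov's inequality shows that
$$t\sum_CI_C\le nH(\lambda)+2^km\ln(t+2)+n \tag{2}$$
fails with probability at most $e^{-nH(\lambda)-n}$. At most $e^{nH(\lambda)}$ labellings share a given $\lambda$, and there are polynomially many $\lambda$. So w.h.p. (2) holds for all labellings with tame $\lambda$. Fix such an $F$.

Given $\nu$, label each variable by its values in $t$ independent samples from $\nu$. The mean $\lambda^*$ of $\lambda$ is a mixture: choose a uniform variable $i$, then $t$ independent bits with the marginal of $i$. The number of ones is a sufficient statistic for $i$, so
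$$H(\lambda^*)\le tH(p)/n+\ln(t+1).$$

Draw $k$ columns from $\lambda^*$ and condition on their mixture components. The rows are then independent samples from a product distribution. They have empirical distribution $P$ with probability at most $e^{-tI(P)}$. There are at most $(t+1)^{2^k}$ possible $P$, so $\mathbb Ee^{tI_C}\le(t+1)^{2^k}$ under $\lambda^*$.

The joint law of the columns of $i$ and $j$ is within total variation distance $2t|\mathrm{Cov}_\nu(\sigma_i,\sigma_j)|$ of the product of their laws. Hence each entry of $\lambda$ has variance at most $2t\eta$. Take $\eta$ small in terms of $t$ and $k$. Then with probability at least $2/3$, $\lambda$ is so close to $\lambda^*$ that it is tame and $H(\lambda)\le H(\lambda^*)+1$.

By uniform continuity, $\mathbb E|I_C-I(\nu_C)|\to0$ as $t\to\infty$, uniformly in $\nu$ and $C$. So for large $t$ we have $\sum_C|I_C-I(\nu_C)|\le n/(2k)$ with probability at least $2/3$.

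Choose samples for which both events occur. Then (2) gives
$$\sum_CI(\nu_C)\le H(p)+\frac n{2k}+\frac{n\ln(t+1)+2^km\ln(t+2)+2n}{t}.$$
The last term is below $n/(2k)$ if $t$ is large in terms of $k$ and $c$. ∎

### A.4 Typical Assignments

Put $\Lambda=e^\ell\ln k$, $y=\lceil1000\ln\Lambda\rceil$ and $\gamma=1/(1000\ln^2k)$. For an integer $h$ with $y\le h\le k$, put
$$L=2\lceil h\Lambda^5\rceil,\qquad M=L^2,\qquad D=\gamma cM .$$
Since $k$ is large and $c\Lambda^5\ge\bar c\ln^5k$,
$$\ln M\le h/50,\qquad D\ge hL\bar c\,\ln^3k/500. \tag{3}$$

Let $p$ be a product distribution on $\{0,1\}^n$. For a clause or part of a clause $C$, let $p(C)$ be the product, over its literals, of the probability that the literal is false. Let $d(p,\sigma)$ be the expected Hamming distance between $\sigma$ and a sample from $p$.

Call an assignment $\sigma$ *typical* if the following holds for every such $h$ and every product distribution $p$ with $H(p)\ge hn/k$ and $d(p,\sigma)\le2hn/k$. There are weights $\omega_C$ on the clauses of $F$ such that

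1. $0\le\omega_C\le\min\{1,Mp(C)\}$;
2. $\sum_C\omega_C\le2Dn/k$;
3. $\sum_C\omega_C\sum_{i\in C}s_i\ge\frac D7\big(\sum_is_i-4n/k\big)$ for every $s\in[0,3\ln k]^n$.

Here $i\in C$ means that variable $i$ occurs in $C$. Informally, randomizing $\sigma$ endangers many clauses, and these clauses cover the variables evenly.

**Lemma 6** *W.h.p. at least half of the models of $F$ are typical.*

**Proof.** We first treat distributions with short descriptions by a union bound. We then reach all others by random rounding, as in Maurey's method (Pisier, 1981).

*Distributions with short descriptions.* Fix $\sigma$ and $h$. For a product distribution $q$, the function $2^kq(C)$ is a probability density with respect to the random clause. Under this *tilted* law the literals are independent. Each has a uniform variable, and is the literal falsified by a value drawn from $q$.

Let $C'$ consist of the first two blocks of $\lfloor k/4\rfloor$ literals of $C$. Let $\gamma(q)$ be the tilted probability that $q(C')\le1/M$. Call $q$ *simple* if its marginals are multiples of $1/L$, $d(q,\sigma)\le3hn/k$, and $\gamma(q)\ge\gamma$.

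A simple $q$ is specified by placing at most $J=\lfloor3hLn/k\rfloor$ tokens on the variables, each token adding $1/L$ to the probability of differing from $\sigma$. So there are at most $\binom{n+J}J\le k^{2J}$ simple distributions.

For simple $q$ define
$$\omega_C(q)=\frac{\gamma}{\gamma(q)}\,M\,q(C)\,\mathbf 1[q(C')\le1/M].$$
These weights satisfy condition 1 for $q$. They are independent, with mean $\gamma M2^{-k}$. Their sum has mean at most $Dn/k$, and at least $(1-o(1))Dn/k$.

Let $W$ be a set of $w=\lceil n/(k\ln k)\rceil$ variables. Under the tilted law, the literals outside $C'$ meet $W$ with probability at least $0.4kw/n$, independently of $C'$. So the clauses that meet $W$ have expected total weight at least $Dw/3$. By Chernoff's bounds, this weight is below $Dw/6$ with probability at most $e^{-Dw/24}$. The same bound holds for the probability that condition 2 fails.

There are at most $e^{2n/k}$ sets $W$. By (3),
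$$\frac{Dw}{24}\ge\frac{hL\bar c\ln^2k}{12000}\cdot\frac nk,\qquad\text{while}\qquad \ln k^{2J}\le6hL\ln k\cdot\frac nk .$$
For large $k$, the probability of any failure, over all $h$, $q$ and $W$, is thus at most $e^{-4\bar cn/k}$. By Markov's inequality and Lemma 1(c), w.h.p. at least half of the models $\sigma$ have no failure.

Fix such a $\sigma$. For each simple $q$, fewer than $w$ variables lie in clauses of total weight below $D/6$. Since $3w\ln k\le4n/k$, the weights $\omega_C(q)$ satisfy condition 3 with $D/6$ in place of $D/7$.

*General distributions.* Let $p$ be as in the definition of a typical assignment. Round its marginals independently and without bias to adjacent multiples of $1/L$, and call the result $q$. We claim that $q$ is simple with probability $1-o(1)$, uniformly in $p$.

The distance condition follows from Hoeffding's inequality. Changing one marginal changes $\gamma(q)$ by at most $k/n$, so $\gamma(q)$ is concentrated about its mean. It remains to show that $\mathbb E\gamma(q)\ge2\gamma$.

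Draw $q$ and then a tilted clause. Its variables are distinct with probability $1-o(1)$. In that case the drawn values are independent, with the marginals of $p$. Up to an error $o(1)$, we may therefore treat the variables and values as independent draws governed by $p$.

Let $u_i\le1/2$ be the probability under $p$ of the less likely value of variable $i$, with ties broken arbitrarily. Give a literal on $i$ the score $\xi=\ln(1/u_i)$ if that value is drawn, and 0 otherwise. Then
$$\mathbb E\xi=\frac1n\sum_iu_i\ln\frac1{u_i}\ge\frac{H(p)}{2n}\ge\frac h{2k},$$
$$\mathbb E\xi^2\le3\ln k\;\mathbb E\xi+9k^{-3}\ln^2k\le4\ln k\;\mathbb E\xi .$$
The total score $\Xi$ of a block thus has $\mathbb E\Xi\ge h/10$ and $\mathbb E\Xi^2\le5\ln k\,(\mathbb E\Xi)^2$. By the Paley-Zygmund inequality, $\Xi\ge h/20$ with probability at least $1/(20\ln k)$.

In that event, by (3), the numbers $u_i$ of the scoring literals have product at most $L^{-2}$. Since $L$ is even, the rounded value of $u_i$ is at most
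$$\max\{1/L,\ \min\{2u_i,1/2\}\}\le\max\{1/L,\sqrt{u_i}\}.$$
So the block contributes a factor at most $1/L$ to $q(C')$. Both blocks do so with probability at least $1/(400\ln^2k)-o(1)\ge2\gamma$. This proves the claim.

Finally put $\omega_C=\mathbb E\big[\omega_C(q)\,\mathbf 1[q\text{ is simple}]\big]$. The clauses of $F$ have distinct variables, so $\mathbb Eq(C)=p(C)$. Conditions 1–3 follow by averaging. ∎

### A.5 The DNNF Lower Bound

Let $X,Y$ be a partition of the variables. Call a set $S$ of models *crossing* if its members have pairwise distinct $X$-parts and pairwise distinct $Y$-parts, and $(\sigma_X,\sigma'_Y)$ is a model for all $\sigma,\sigma'\in S$. Put $K=e^{(y+1)n/k}$.

**Lemma 7** *W.h.p., for every partition, every crossing set of typical models has fewer than $K$ members.*

**Proof.** Assume the conclusion of Lemma 5. We may take $\eta\le k^{-4}$. Suppose there is a crossing set of at least $K$ typical models. By Lemma 4 it has a subset $S$ of size at least $e^{yn/k}$ whose uniform distribution $\nu$ is $\eta$-decoupled.

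Let $p$ be the product of the marginals of $\nu$. Let $H_X$ and $H_Y$ be the entropies of $p$ on the two sides. Both are at least $\ln|S|\ge yn/k$. By symmetry assume $H_X\le H_Y$, and put $h=\lfloor kH_X/n\rfloor$. Lemma 5 gives
$$\sum_CI(\nu_C)\le3H_Y. \tag{4}$$

For a clause $C$, let $a_C$ and $b_C$ be the probabilities under $p$ that its $X$-part and its $Y$-part, respectively, are false. Let $\theta_C$ be the probability under $\nu$ that its $Y$-part is false. An empty part counts as false.

For $\sigma\in S$, let $p^\sigma$ be the product distribution that follows $p$ on $X$ and equals $\sigma$ on $Y$. Its entropy is $H_X$. Under $\nu$, the distance $d(p^\sigma,\sigma)$ has mean $\sum_{i\in X}2\,\mathrm{Var}(\sigma_i)\le H_X$ and variance at most $\eta n^2$. So it exceeds $2hn/k$ with probability at most $\eta k^2\le k^{-2}$.

For these exceptional $\sigma$ put $\omega_C^\sigma=0$. For the others, let $\omega_C^\sigma$ be weights satisfying conditions 1–3 for $p^\sigma$. Put $\bar\omega_C=\mathbb E_\nu\,\omega_C^\sigma$. The number $p^\sigma(C)$ is $a_C$ if $\sigma$ falsifies the $Y$-part of $C$, and 0 otherwise. Hence
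$$\bar\omega_C\le\theta_C,\qquad\bar\omega_C\le Ma_C\theta_C,\qquad\sum_C\bar\omega_C\le2Dn/k. \tag{5}$$

From now on, sums over $C$ run over the clauses with $\bar\omega_C>0$. We estimate $Q=\sum_C\bar\omega_C\ln(1/b_C)$ in two ways.

*From below.* For $i\in Y$, let $s_i(\sigma)=\min\{\ln(1/p_i(\sigma_i)),\,3\ln k\}$, where $p_i$ is the marginal of variable $i$. For $i\in X$, let $s_i(\sigma)=0$. If $\omega_C^\sigma>0$, then $\sigma$ falsifies the $Y$-part of $C$, and so $\ln(1/b_C)\ge\sum_{i\in C}s_i(\sigma)$.

The mean of $\sum_is_i(\sigma)$ is at least $H_Y-nk^{-3}$. The exceptional $\sigma$ contribute at most $3n\ln k/k^2$ to it. Condition 3 now gives
$$Q\ge\frac D7\Big(H_Y-\frac{6n}k\Big)\ge\frac D8H_Y. \tag{6}$$

*From above.* If $\bar\omega_C>0$, some member of $S$ falsifies the $Y$-part of $C$. As $S$ is crossing, every member satisfies the $X$-part. Divergence does not increase when we observe only whether one event occurs. Applying this to the falsity of each part gives
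$$I(\nu_C)\ge\ln\frac1{1-a_C}\ge a_C,$$
$$I(\nu_C)\ge\theta_C\ln\frac{\theta_C}{b_C}+(1-\theta_C)\ln(1-\theta_C)\ge\theta_C\ln\frac{\theta_C}{e\,b_C}.$$
By (5), and since $I(\nu_C)\ge0$, it follows that
$$\frac{\bar\omega_C}{M\theta_C}\le I(\nu_C),\qquad \bar\omega_C\ln\frac{\theta_C}{e\,b_C}\le I(\nu_C).$$
The inequality $\ln z\le z-1$, with $z=1/(M\theta_C)$, gives
$$\ln\frac1{b_C}\le\ln\frac{\theta_C}{e\,b_C}+\frac1{M\theta_C}+\ln M .$$
Multiply by $\bar\omega_C$ and sum. Using (3), (4), (5) and $hn/k\le H_Y$, we obtain
$$Q\le6H_Y+\frac{2Dn}k\ln M\le\Big(6+\frac D{25}\Big)H_Y .$$
Together with (6) this forces $D<71$, which contradicts (3). ∎

The last step adapts the argument of Gashkov and Sergeev (2012) for monotone circuits that compute thin sets.

**Proof of Theorem 4.** Assume the conclusions of Lemmas 6 and 7, and that $F$ is satisfiable. Take a DNNF for $F$. At the cost of a factor $O(n)$ in size, we may assume that it has no constants, that its output mentions all variables, and that the two inputs of each $\vee$ gate mention the same variables (Darwiche & Marquis, 2002).

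For a node $g$, let $X_g$ be the set of variables below $g$, and $Y_g$ its complement. A model *uses* $g$ if it makes true all the nodes on some path from the output to $g$.

If $\sigma$ and $\sigma'$ use $g$, then $(\sigma_{X_g},\sigma'_{Y_g})$ is a model. Indeed, this assignment makes $g$ true. Along the path of $\sigma'$, the other input of each $\wedge$ gate mentions no variable of $X_g$, and so stays true.

Let $S_g$ be a maximal set of typical models that use $g$ and have pairwise distinct $X_g$-parts and pairwise distinct $Y_g$-parts. It is crossing, so $|S_g|<K$. By maximality, every typical model that uses $g$ shares its $X_g$-part or its $Y_g$-part with a member of $S_g$.

Take a typical model $\sigma$. At the output, $Y_g$ is empty, so $\sigma$ shares its $Y_g$-part with a member of $S_g$. Walk down through true inputs for as long as this property can be kept. Charge $\sigma$ to the node $g$ where the walk stops. For every true input $g'$ of $g$, the model then shares its $X_{g'}$-part with a member of $S_{g'}$.

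A model charged to $g$ has at most $K$ possible $Y_g$-parts. It has one possible $X_g$-part if $g$ is a literal, at most $2K$ if $g$ is a $\vee$ gate, and at most $K^2$ if $g$ is a $\wedge$ gate. So each node is charged at most $K^3$ times, and
$$\mathrm{dnnf}(F)\ge\Omega\big(\mu(F)/(nK^3)\big).$$
Since $\ln\Lambda=\ln\ln k+\ell$ and $3(y+1)\log_2e<5000\ln\Lambda$, the theorem follows. ∎
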